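# On the Uniform Rate of Convergence of Sequential Quadratic Programming for Almost Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential quadratic programming (SQP) method on the nonlinear programs close to a given, possibly degenerate, one. We look for a rate and a neighborhood of convergence that do not depend on the conditioning of their constraints. The given program satisfies the Mangasarian-Fromovitz constraint qualification and the strong second-order condition at one Lagrange multiplier, and we consider the nearby programs that have a multiplier close to that one. The answer depends on a number $\beta\ge0$, the relative curvature that the Lagrangian can lose over the multiplier set. We prove that SQP with a line search on the $L^\infty$ penalty function converges linearly, uniformly over these programs, if and only if $\beta<2$. For $0<\beta<2$ and a fixed matrix in the quadratic program, the best uniform one-step factor on asymptotically tangential errors is $\sqrt{\beta/2}$. For $\beta<2$, unit steps converge uniformly if the reduced Hessian is less than $4/(2+\beta)$ times that matrix, and examples with $0<\beta<2$ cycle beyond this limit. For convex programs $\beta\le1$, and the resulting constants $1/\sqrt2$ and $4/3$ are sharp.

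**Keywords:** Linear Convergence, Nondifferentiable Exact Penalty, Almost Degenerate Nonlinear Program.

## 1 Introduction

The behavior of SQP algorithms at solutions with linearly dependent constraint gradients has received much attention [1, 2, 8, 10, 14]. Anitescu [1] proved that SQP with uniformly positive definite and bounded matrices, and with a line search on a nondifferentiable exact penalty function, is linearly convergent. He assumed the Mangasarian-Fromovitz constraint qualification (MFCQ) and Robinson's second-order condition [13]. His motivation was that large problems are often *almost* degenerate.

A theorem about one degenerate problem, however, says nothing about the problems near it. Such a problem may be perfectly regular, but the classical theory then applies only in a neighborhood that can shrink to a point as the degeneracy is approached. In this paper we ask which rate holds in a fixed neighborhood, for all the nearby problems at once.

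Later work has weakened the second-order condition of [1] to quadratic growth [2] and has related that property to error bounds [6]. The canonical linear rate of SQP is proved in [3] for independent constraints, and superlinear rates for modified methods are proved in [8, 10, 14]. These local results concern a single problem. Kojima [11] showed that, under MFCQ, a minimizer remains a locally unique stationary point under all small $C^2$ perturbations exactly when the strong second-order condition holds at every multiplier. For convex programs, Zhang and Lan [15] bound the complexity of an accelerated method with linearized constraints through the smoothness of the Lagrangian near an optimal multiplier. We know of no earlier determination of the uniform rate of SQP.

We assume MFCQ and the strong second-order condition at one multiplier $\bar\xi$, and we consider the nearby problems that have a multiplier close to $\bar\xi$. The results are stated in terms of the number $\beta$ defined in (4).

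- The line search algorithm of [1] converges uniformly linearly if and only if $\beta<2$ (Theorem 3.4). This condition is weaker than Kojima's. It follows neither from the assumptions of [1] nor from uniform quadratic growth.
- For a nearly constant matrix $H$, each eigenvalue $w$ of the reduced Hessian relative to $H$ contributes the factor $\frac12\big(|1-w|+\sqrt{(1-w)^2+2\beta w}\big)$ in place of the classical $|1-w|$. If all these factors are less than one, the largest bounds the uniform rate (Theorem 3.5).
- Let $0<\beta<2$. When $H$ is proportional to the reduced Hessian, this factor is exact over one step for every problem (Theorem 3.7). When it is less than one, it is approached over any prescribed number of steps by examples of growing size. For $4/(2+\beta)<w<2$ there are almost degenerate problems on which unit steps cycle arbitrarily close to the solution, although the same iteration converges locally on each of them and on their degenerate limit (Theorem 3.8).

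Our main tool is a quadratic inequality between two successive errors (Theorem 2.1), together with a converse (Lemma 3.3). The condition $\beta<2$ is an exact, directional form of the comparison between growth and nonconvexity constants used in [7]. The passage from a quadratic inequality to a contracting norm is a standard device; see [12].

### 1.1 Background and Assumptions

We consider nonlinear programs

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0, \tag{1}$$

with twice continuously differentiable data on $R^n$. We write $F=(h,g)$, $\xi=(\lambda,\mu)$, and $\mathcal L(x,\xi)=f(x)+\xi^TF(x)$. The columns of $\nabla F(x)$ are the constraint gradients. A *KKT pair* $(x^*,\xi^*)$ consists of a feasible point and a multiplier with $\nabla_x\mathcal L(x^*,\xi^*)=0$, $\mu^*\ge0$, and $(\mu^*)^Tg(x^*)=0$. We then call $x^*$ stationary.

We fix a *reference problem* with data $\bar f,\bar F$ and a stationary point $\bar x$ at which MFCQ holds. Thus the gradients of the equalities are linearly independent, and some $\bar v$ orthogonal to them has $\nabla\bar g_i(\bar x)^T\bar v<0$ for all active $i$. The multiplier set $\mathcal M$ at $\bar x$ is then compact [9]. Let $I(\xi)$ index the equalities and the inequalities with $\mu_i>0$, and put

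$$W(\xi)=\nabla_{xx}\bar{\mathcal L}(\bar x,\xi),\qquad T(\xi)=\{u\mid\nabla\bar F_i(\bar x)^Tu=0,\ i\in I(\xi)\}. \tag{2}$$

The *strong second-order condition* at $\xi$ is

$$u^TW(\xi)u>0\quad\text{for all nonzero }u\in T(\xi). \tag{3}$$

We assume (3) at one multiplier $\bar\xi\in\mathcal M$, and we abbreviate $W=W(\bar\xi)$ and $T=T(\bar\xi)$. Define

$$\beta=\max\{u^T(W-W(\xi))u\mid\xi\in\mathcal M,\ u\in T\cap T(\xi),\ u^TWu=1\}, \tag{4}$$

with $\beta=0$ if $T=\{0\}$. The pairs $(\xi,u)$ in (4) form a compact set, and the choice $\xi=\bar\xi$ shows that $\beta\ge0$.

We have $\beta=0$ if the multiplier is unique or the constraints are affine. We have $\beta\le1$ if the problem is convex or if (3) holds on all of $\mathcal M$. Since $T\cap T(\xi)=T(\frac12(\bar\xi+\xi))$, the inequality $\beta<2$ says that (3) holds on the half-size copy $\frac12(\bar\xi+\mathcal M)$ of the multiplier set.

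A **$\delta$-neighbor** is a problem (1), together with a KKT pair $(x^*,\xi^*)$, with two properties:

- The values, gradients, and Hessians of its data are within $\delta$ of those of the reference problem on the unit ball about $\bar x$.
- The pair $(x^*,\xi^*)$ is within $\delta$ of $(\bar x,\bar\xi)$.

Nothing is assumed about its active set or the rank of its Jacobian.

The *penalty function* is $\phi=f+cP$, where $P(x)=\max_{i,j}\{0,|h_i(x)|,g_j(x)\}$ and $c>\max_{\xi\in\mathcal M}\|\xi\|_1$ is fixed. The direction $d(H,x)$ solves

$$\begin{aligned}&\text{minimize}&&\nabla f(x)^Td+\tfrac12d^THd\\&\text{subject to}&&h(x)+\nabla h(x)^Td=0,\quad g(x)+\nabla g(x)^Td\le0.\end{aligned} \tag{5}$$

Here $H$ belongs to the set $\mathcal H$ of symmetric matrices with eigenvalues in a fixed interval $[\gamma_0,\Gamma_0]$, $\gamma_0>0$. The penalized quadratic program of [1] has the same solution when $c$ exceeds the $1$-norm of a multiplier of (5) [4].

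The iteration is $x^{k+1}=x^k+\alpha^kd^k$, with $d^k=d(H^k,x^k)$. We consider two stepsize rules [5]:

- The *limited minimization rule* minimizes $\phi(x^k+\alpha d^k)$ over $\alpha\in[0,1]$.
- The *Armijo rule* takes the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with $\phi(x^k)-\phi(x^k+\alpha d^k)\ge\sigma\alpha(d^k)^TH^kd^k$, where $\tau\in(0,1)$ and $\sigma\in(0,\frac12)$.

Infeasibility and lack of complementarity are measured by $D(x,\xi)=cP(x)-\xi^TF(x)$. With $g^-=\max\{0,-g\}$ and $\mu\ge0$,

$$D(x,\xi)\ge(c-\|\xi\|_1)P(x)+\mu^Tg^-(x). \tag{6}$$

We write $D^*=D^*(x)=D(x,\xi^*)$. Finally, $\|u\|_H^2=u^THu$, and

$$\rho(w,\beta)=\tfrac12\Big(|1-w|+\sqrt{(1-w)^2+2\beta w}\Big). \tag{7}$$

This is the largest modulus of a root of $t^2-(1-w)t-\beta w/2$. For $w>0$, we have $\rho(w,\beta)<1$ if and only if $\beta<2$ and $w<4/(2+\beta)$.

## 2 Properties of the Quadratic Program near a Degenerate Problem

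In this section and in Lemma 3.1, statements are made for $\delta$ sufficiently small. They hold uniformly over all $\delta$-neighbors, all $x$ with $\|x-x^*\|\le\delta$, all $H\in\mathcal H$, and all multipliers $\xi$ of (5). The constants $C$ and the symbols $O(\cdot)$ are uniform in this sense, and $o(1)$ tends to zero uniformly as $\delta\to0$. We put

$$d=d(H,x),\qquad e=x-x^*,\qquad p=e+d,$$

so that $p$ is the error after a unit step. Note that $0\le D^*\le C\|e\|$, by (6) and because $D^*(x^*)=0$.

**Theorem 2.1** *Let $u\mapsto\hat u$ be a fixed linear projection onto $T$.*

**a)** *We have*

$$\|p\|\le C\|e\|,\qquad\|e-\hat e\|\le CD^*+o(1)\|e\|,\qquad\|p-\hat p\|\le o(1)\|e\|. \tag{8}$$

**b)** *For every $\epsilon>0$ there is a constant $K$ such that, for $\delta$ sufficiently small,*

$$\big(H(\hat p-\hat e)+W\hat e\big)^T\hat p\le\tfrac\beta2\hat e^TW\hat e+\epsilon\|e\|^2+K(D^*)^2. \tag{9}$$

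**Lemma 2.2** *The program (5) is feasible, $\|d\|=o(1)$, and $\operatorname{dist}(\xi,\mathcal M)=o(1)$.*

**Proof** Consider any sequence of instances with $\delta\to0$. For small $t>0$, the vector $t\bar v$ satisfies the linearized reference constraints at $\bar x$, the inequalities strictly. The equality gradients are independent, so an $o(1)$ correction of $t\bar v$ is feasible for (5). Letting $t\to0$ shows that the upper limit of the optimal values is at most zero.

Hence $d$ is bounded. Any limit $\bar d$ satisfies the linearized reference constraints and $\nabla\bar f(\bar x)^T\bar d+\frac{\gamma_0}2\|\bar d\|^2\le0$. The KKT conditions at $\bar x$ give $\nabla\bar f(\bar x)^T\bar d\ge0$, so $\bar d=0$.

It follows that eventually $\mu_i=0$ for the constraints inactive at $\bar x$. If $\xi$ were unbounded, dividing $Hd+\nabla_x\mathcal L(x,\xi)=0$ by $\|\xi\|$ would contradict MFCQ in the limit. Thus $\xi$ is bounded, and its limits belong to $\mathcal M$. □

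**Lemma 2.3** *Let $l=F(x)+\nabla F(x)^Td$, $R=F(x^*)-F(x)+\nabla F(x)^Te$, and*

$$S=-(\xi^*)^Tl-\xi^TF(x^*).$$

*Then $S$ is the sum over the inequalities of the terms $\mu_i^*|l_i|+\mu_i|g_i(x^*)|$, and*

$$\big(Hd+\nabla_x\mathcal L(x,\xi^*)\big)^Tp+S=(\xi^*-\xi)^TR. \tag{10}$$

*Moreover, $\|p\|+\|d\|\le C\|e\|$, $S\le C\|e\|^2$, and $D(x,\xi)=D^*+O(\|e\|^2)$.*

**Proof** The description of $S$ follows from the feasibility of $d$ and of $x^*$. The stationarity condition of (5) and the definitions give

$$Hd+\nabla_x\mathcal L(x,\xi^*)=\nabla F(x)(\xi^*-\xi),\qquad\nabla F(x)^Tp=l-F(x^*)+R. \tag{11}$$

Multiply the first relation by $p$, and use $\xi^Tl=0=(\xi^*)^TF(x^*)$. This proves (10).

The multipliers are bounded, $R=O(\|e\|^2)$, and $\nabla_x\mathcal L(x,\xi^*)=O(\|e\|)$. Hence (10) implies $\gamma_0\|p\|^2+S\le C\|e\|(\|p\|+\|e\|)$, which bounds $p$, $d$, and $S$. Finally,

$$D^*-D(x,\xi)=(\xi-\xi^*)^TF(x)=\xi^TF(x^*)+e^T\nabla F(x)(\xi-\xi^*)-(\xi-\xi^*)^TR.$$

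Each term on the right is $O(\|e\|^2)$, the first by the bound on $S$ and the second by (11). □

**Proof of Theorem 2.1** The bound on $p$ is in Lemma 2.3. Let $i\in I(\bar\xi)$. If $i$ indexes an inequality, then $\mu_i^*\ge\bar\mu_i/2>0$. In all cases, therefore,

$$F_i(x^*)=0,\qquad|F_i(x)|\le CD^*,\qquad|l_i|\le CS,$$

where we have used (6). By Taylor's theorem and (11),

$$|\nabla\bar F_i(\bar x)^Te|\le CD^*+o(1)\|e\|,\qquad|\nabla\bar F_i(\bar x)^Tp|\le o(1)\|e\|.$$

The seminorms $\|u-\hat u\|$ and $\sum_{i\in I(\bar\xi)}|\nabla\bar F_i(\bar x)^Tu|$ have the same kernel $T$, so they are equivalent. This proves part a.

For part b, define

$$E(u,\xi)=\sum_{i\in I(\bar\xi)}|\nabla\bar F_i(\bar x)^Tu|+\sum_j\mu_j|\nabla\bar g_j(\bar x)^Tu|.$$

By (6) and Lemma 2.3, $\mu_j|g_j(x)|\le C(D^*+\|e\|^2)$ and $\mu_j|g_j(x^*)|\le C\|e\|^2$. Applying Taylor's theorem to $g_j(x)-g_j(x^*)$, we get

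$$E(e,\xi)\le CD^*+o(1)\|e\|. \tag{12}$$

There is a constant $K_1$ such that, for all $u$ and all $\xi$ sufficiently close to $\mathcal M$ with $\mu\ge0$,

$$u^T(W-W(\xi))u\le\beta u^TWu+\epsilon\|u\|^2+K_1E(u,\xi)^2. \tag{13}$$

Otherwise there would be a sequence of violating pairs with $\|u\|=1$, $\operatorname{dist}(\xi,\mathcal M)\to0$, and $E(u,\xi)\to0$. A limit pair would have $u\in T\cap T(\xi)$ and would contradict (4).

Now $\nabla_x\mathcal L(x,\xi^*)=We+o(1)\|e\|$ and $R_i=\frac12e^T\nabla^2\bar F_i(\bar x)e+o(1)\|e\|^2$. Since $S\ge0$, (10) yields

$$\big(H(p-e)+We\big)^Tp\le\tfrac12e^T(W-W(\xi))e+o(1)\|e\|^2.$$

We majorize the right-hand side by (13) and (12). We then replace $e,p$ by $\hat e,\hat p$, which by (8) changes each side by at most $C\|e\|D^*+o(1)\|e\|^2$. Young's inequality completes the proof. □

By (3) and (8) we also have

$$\|e\|^2\le C\big(\hat e^TW\hat e+(D^*)^2\big). \tag{14}$$

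The next result holds for every value of $\beta$. It shows that $x^*$ is always a strict local minimizer, with uniform quadratic growth.

**Corollary 2.4** *There is a constant $\sigma_0>0$ such that*

$$\sigma_0\|e\|^2\le\phi(x)-\phi(x^*)\le C\|e\|^2+D^*.$$

**Proof** We have

$$\phi(x)-\phi(x^*)=\mathcal L(x,\xi^*)-\mathcal L(x^*,\xi^*)+D^*=\tfrac12e^TWe+o(1)\|e\|^2+D^*.$$

The upper bound follows. By (8) and (14), $e^TWe\ge4\sigma_0\|e\|^2-C(D^*)^2$ for some $\sigma_0>0$. Since $D^*=o(1)$, the lower bound follows as well. □

The following theorem is a uniform version of the error bound in [1, Theorem 2.6].

**Theorem 2.5** *If $\beta<2$, then*

$$\|e\|^2+\phi(x)-\phi(x^*)\le C\big(\|d\|^2+D(x,\xi)\big).$$

**Proof** Since $\hat p=\hat e+\hat d$ and $\|d\|\le C\|e\|$, (9) gives

$$(1-\tfrac\beta2)\hat e^TW\hat e\le C\|d\|\|e\|+\epsilon\|e\|^2+K(D^*)^2.$$

Combining this with (14) and fixing a small $\epsilon$, we obtain $\|e\|^2\le C(\|d\|^2+(D^*)^2)$. By Lemma 2.3, $(D^*)^2\le o(1)(D(x,\xi)+\|e\|^2)$. This bounds $\|e\|^2$. The bound on $\phi(x)-\phi(x^*)$ then follows from Corollary 2.4 and Lemma 2.3. □

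## 3 Uniform Linear Convergence of the SQP

### 3.1 Outline of the Proof

The argument has three steps.

**Step 1** The line search decreases $\phi$ by a fixed multiple of $\|d\|^2+D(x,\xi)$. Together with Theorem 2.5, this gives uniform linear convergence for arbitrary $H^k\in\mathcal H$, along the lines of [1].

**Step 2** For a fixed $H$, inequality (9) is a contraction estimate in a weighted norm on $T$. The remainder $D^*$ becomes of second order after a unit step. This gives the explicit rate.

**Step 3** The extreme steps allowed by (4) do occur after an arbitrarily small affine perturbation of the data. This gives the converse statements.

### 3.2 Proof of the Technical Results

**Lemma 3.1** *For all $\alpha\in[0,1]$,*

$$\phi(x+\alpha d)\le\phi(x)-\alpha\big(d^THd+D(x,\xi)\big)+C\alpha^2\|d\|^2, \tag{15}$$

$$D^*(x+\alpha d)\le(1-\alpha)D^*(x)+C\alpha\|e\|^2. \tag{16}$$

**Proof** We have $F(x+\alpha d)=(1-\alpha)F(x)+\alpha l+O(\alpha^2\|d\|^2)$. Therefore $P(x+\alpha d)\le(1-\alpha)P(x)+C\alpha^2\|d\|^2$. The KKT conditions of (5) give $\nabla f(x)^Td=-d^THd+\xi^TF(x)$, and (15) follows. For (16), use in addition $-(\xi^*)^Tl\le S\le C\|e\|^2$ and $\|d\|\le C\|e\|$. □

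By the *eigenvalues of $W$ relative to $H$ on $T$* we mean those of the pencil formed by the restrictions of the two quadratic forms to $T$.

**Lemma 3.2** *Let $H$ be positive definite, let $W$ be positive semidefinite on a subspace $T$, and let $\beta\ge0$. Let $\rho=\max_j\rho(w_j,\beta)$, where the $w_j$ are the eigenvalues of $W$ relative to $H$ on $T$. There is a norm $|\cdot|$ on $T$, with $|u|\le\|u\|_H\le\sqrt2|u|$, such that*

$$|b|^2-\rho^2|a|^2\le\big(H(b-a)+Wa\big)^Tb-\tfrac\beta2a^TWa\qquad\forall a,b\in T.$$

*If all $w_j$ are equal, this norm is a multiple of $\|\cdot\|_H$.*

**Proof** In an $H$-orthonormal eigenbasis, the right-hand side is

$$\sum_j\Big(b_j^2-(1-w_j)a_jb_j-\tfrac{\beta w_j}2a_j^2\Big).$$

Put $\rho_j=\rho(w_j,\beta)$ and $\kappa_j=|1-w_j|/(2\rho_j)$, with $\kappa_j=0$ if $\rho_j=0$. Then $0\le\kappa_j\le\frac12$, and

$$\tfrac{\beta w_j}2=(1-2\kappa_j)\rho_j^2,\qquad|(1-w_j)a_jb_j|\le\kappa_j(b_j^2+\rho_j^2a_j^2).$$

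The $j$th term is therefore at least $(1-\kappa_j)(b_j^2-\rho_j^2a_j^2)$. Take $|u|^2=\sum_j(1-\kappa_j)u_j^2$. □

**Lemma 3.3** *Let $H$ be positive definite, $\xi\in\mathcal M$, $u\in T\cap T(\xi)$, and $t\in R$, with*

$$0<t\,u^T\big((t-1)H+W\big)u<\tfrac12u^T(W-W(\xi))u. \tag{17}$$

*For every small $s>0$, we can add to $\bar f$ and $\bar F$ affine functions with coefficients $O(s)$ so that $(\bar x,\bar\xi)$ remains a KKT pair and, at $x=\bar x+su$,*

$$x+d(H,x)=\bar x+stu,\qquad D(x,\bar\xi)=O(s^2).$$

**Proof** Put $p=stu$, $d=p-su$, $J=I(\bar\xi)\cup I(\xi)$, and $\bar l=\bar F(x)+\nabla\bar F(x)^Td$. For $i\in J$ we have $\bar F_i(\bar x)=0$ and $\nabla\bar F_i(\bar x)^Tu=0$, so

$$\bar l_i=s^2(t-\tfrac12)u^T\nabla^2\bar F_i(\bar x)u+o(s^2).$$

For $\theta\in[0,1]$, let $\eta=\theta(\xi-\bar\xi)$ and $G=Hd+\nabla_x\bar{\mathcal L}(x,\bar\xi+\eta)$. Since $\bar\xi+\eta\in\mathcal M$, we have $G=s((t-1)H+W(\bar\xi+\eta))u+o(s)$. Consequently, as $s\to0$,

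$$\frac{G^Tp-\eta^T\bar l}{s^2}\longrightarrow t\,u^T\big((t-1)H+W\big)u-\frac\theta2u^T(W-W(\xi))u.$$

Both sides are affine in $\theta$, and by (17) the limit changes sign inside $(0,1)$. We can therefore choose $\theta=\theta(s)\in(0,1)$, bounded away from zero, so that $G^Tp=\eta^T\bar l$.

Let $G^\perp$ be the component of $G$ orthogonal to $p$, and define

$$a_i=-\frac{\bar l_i\,p}{\|p\|^2}-\frac{\eta_iG^\perp}{\|\eta\|^2},\qquad i\in J.$$

Then $a_i=O(s)$, $a_i^Tp=-\bar l_i$, and $\sum_i\eta_ia_i=-G$. We perturb the data as follows:

- For $i\in J$, add $a_i^T(\cdot-\bar x)$ to $\bar F_i$.
- Subtract $\sum_i\bar\xi_ia_i^T(\cdot-\bar x)$ from $\bar f$.
- From each remaining constraint, necessarily an inequality, subtract a fixed large multiple of $s$. It then holds strictly at $\bar x$ and at $x$, and its linearization at $x$ holds strictly at $d$.

The pair $(\bar x,\bar\xi)$ is still a KKT pair. In (5) at $x$, the constraint $i\in J$ takes the value $\bar l_i+a_i^Tp=0$ at $d$. The stationarity residual for the multiplier $\bar\xi+\eta$ is $G+\sum_i\eta_ia_i=0$. Thus $d$ solves (5). Finally, $F_i(x)=O(s^2)$ for $i\in J$, which gives the bound on $D$. □

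### 3.3 The Uniform Convergence Theorems

**Theorem 3.4** *Let the assumptions of Section 1.1 hold.*

**a)** *If $\beta<2$, there are $\delta>0$, $q<1$, and $C$ with the following property. For every $\delta$-neighbor, every $x^0$ with $\|x^0-x^*\|\le\delta$, and all $H^k\in\mathcal H$, the iterates of the Armijo rule or of the limited minimization rule satisfy*

$$\phi(x^{k+1})-\phi(x^*)\le q\big(\phi(x^k)-\phi(x^*)\big),\qquad\|x^k-x^*\|^2\le Cq^k\big(\phi(x^0)-\phi(x^*)\big).$$

**b)** *If $\beta\ge2$, then for every $\delta>0$ some $\delta$-neighbor has a stationary point $x\ne x^*$ with $\|x-x^*\|\le\delta$. The algorithm started at $x$ does not move.*

**Proof** a) Let $\Delta$ be the decrease of $\phi$ in one iteration. By (15), there is a uniform $\bar\alpha\in(0,1]$ such that each $\alpha\le\bar\alpha$ decreases $\phi$ by at least $\alpha(\frac12d^THd+D(x,\xi))$. For the limited minimization rule this gives

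$$\|d\|^2+D(x,\xi)\le C\Delta. \tag{18}$$

For the Armijo rule it gives $\alpha^k\ge\tau\bar\alpha$. The acceptance test then implies $\Delta\ge\sigma\tau\bar\alpha\gamma_0\|d\|^2$, and (15) implies $\Delta\ge\tau\bar\alpha D(x,\xi)-C\|d\|^2$. Hence (18) holds in this case also. The two estimates now follow from (18), Theorem 2.5, and Corollary 2.4, as long as the iterates stay where these results apply.

Let them apply within distance $\delta_1$ of $x^*$. Since $\|d\|\le C\|e\|$, there is a uniform $\delta_2\le\delta_1$ such that $\|x^k-x^*\|\le\delta_2$ implies $\|x^{k+1}-x^*\|\le\delta_1$. Then

$$\sigma_0\|x^{k+1}-x^*\|^2\le\phi(x^0)-\phi(x^*)\le C\|x^0-x^*\|.$$

For small $\delta$, induction keeps all iterates within distance $\delta_2$.

b) If $\beta>2$, a maximizing pair in (4) satisfies (17) with $t=1$. Lemma 3.3 then gives $d(H,x)=0$, so $x$ is stationary. If $\beta=2$, first subtract $\frac\epsilon2\|\cdot-\bar x\|^2$ from $\bar f$, with $\epsilon$ arbitrarily small. This preserves $\mathcal M$ and (3) at $\bar\xi$, and it makes $\beta>2$. □

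**Note** Suppose that (3) holds at every multiplier. Then part a applies to each $\bar\xi\in\mathcal M$. The argument of Lemma 2.2 shows that the multipliers of nearby stationary points are close to $\mathcal M$. A finite covering of $\mathcal M$ therefore removes the restriction on $\xi^*$.

**Note** The assumptions of [1] do not suffice for uniformity. Consider minimizing $z$ subject to $y^2/2\le z$, $-y^2\le z$, $y\le z$, and $-y\le z$. MFCQ holds at the origin. The critical cone is $\{0\}$, so Robinson's condition holds at every multiplier. Condition (3) holds at $\bar\xi=(1,0,0,0)$, but $\xi=(0,1,0,0)$ gives $\beta=3$.

The next theorem makes the rate explicit. It allows arbitrary stepsizes in $[0,1]$, so it covers both line searches as well as the unit step.

**Theorem 3.5** *Let the assumptions of Section 1.1 hold, and let $H$ be positive definite. Let $\rho=\max_j\rho(w_j,\beta)$, where the $w_j$ are the eigenvalues of $W$ relative to $H$ on $T$, with $\rho=0$ if $T=\{0\}$. Let $\rho'>\rho$. There are $\delta>0$ and $A$ such that the following hold for every $\delta$-neighbor.*

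**a)** *If $\rho'<1$, $\|x^0-x^*\|\le\delta$, $\|H^k-H\|\le\delta$, and $\alpha^k\in[0,1]$, then*

$$\|x^k-x^*\|_H\le2\prod_{j<k}\big(1-(1-\rho')\alpha^j\big)\,\big(\|x^0-x^*\|_H+A\,D^*(x^0)\big). \tag{19}$$

**b)** *If all $w_j$ are equal and $\|x-x^*\|\le\delta$, then*

$$\|x+d(H,x)-x^*\|_H\le\rho'\|x-x^*\|_H+A\,D^*(x). \tag{20}$$

**Proof** Choose $\mathcal H$ to contain a neighborhood of $H$, and use the $H$-orthogonal projection in Theorem 2.1. Replacing $H^k$ by $H$ in (9) costs $o(1)\|e\|^2$. Lemma 3.2 then gives

$$|\hat p|^2\le\rho^2|\hat e|^2+2\epsilon\|e\|^2+K(D^*)^2.$$

Fix $\rho_1\in(\rho,\rho')$. By (14), $\|e\|\le C(|\hat e|+D^*)$, with $C$ independent of $\epsilon$. For small $\epsilon$ there is therefore a constant $K_2$ with

$$|\hat p|\le\rho_1|\hat e|+K_2D^*. \tag{21}$$

Part b follows from (21), (8), and the last statement of Lemma 3.2.

For part a, let $\Psi(x)=|\hat e|+AD^*(x)$, with $A\ge K_2/\rho_1$. By (8), if $A$ is large and $\delta$ is small, then

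$$\tfrac12\|e\|_H\le\Psi(x)\le\|e\|_H+AD^*(x).$$

Since $e+\alpha d=(1-\alpha)e+\alpha p$, (21) and (16) imply

$$\Psi(x+\alpha d)\le(1-\alpha)\Psi(x)+\alpha\big(\rho_1|\hat e|+K_2D^*+AC\|e\|^2\big)\le\big(1-\alpha+\alpha(\rho_1+o(1))\big)\Psi(x).$$

For small $\delta$ the last factor is at most $1-(1-\rho')\alpha$. Because $\Psi(x^0)\le C(1+A)\|x^0-x^*\|$, the induction used in Theorem 3.4 keeps the iterates in the required neighborhood. □

In particular, let $\beta\le1$. Unit steps then converge uniformly whenever all $w_j<4/3$. If $H$ agrees with $W$ on $T$, then $\rho\le1/\sqrt2$. For convex quadratic data these constants hold globally.

**Theorem 3.6** *Let $f$ and the $g_i$ be convex quadratic functions, let $h$ be affine, and let $(x^*,\xi^*)$ be a KKT pair. No constraint qualification is assumed. Let $H^k=H$ be positive definite, and let $\rho$ be the maximum of $\rho(w,1)$ over the eigenvalues $w$ of $H^{-1}\nabla_{xx}\mathcal L(x^*,\xi^*)$. Then, for every $x^0$ and all $\alpha^k\in[0,1]$,*

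$$\|x^k-x^*\|_H\le\sqrt2\prod_{j<k}\big(1-(1-\rho)\alpha^j\big)\,\|x^0-x^*\|_H.$$

**Proof** By convexity, $x^*-x$ is feasible for (5), so (5) has a solution and a multiplier. The identity (10) is algebraic and holds at every $x$. With $W=\nabla_{xx}\mathcal L(x^*,\xi^*)$, it reads

$$\big(H(p-e)+We\big)^Tp+S=\tfrac12e^TWe-\tfrac12e^T\nabla_{xx}\mathcal L(x^*,\xi)e\le\tfrac12e^TWe.$$

Lemma 3.2, with $T=R^n$ and $\beta=1$, gives $|p|\le\rho|e|$. The conclusion follows from the triangle inequality. □

### 3.4 The Sharpness Issue

We first show that the one-step bound is exact for every reference problem with $0<\beta<2$.

**Theorem 3.7** *Let $0<\beta<2$, and let $H$ be positive definite. Let $(\xi,u)$ attain the maximum in (4), and put $w=u^TWu/u^THu$. For all $\rho'<\rho(w,\beta)$ and $\delta>0$, there are a $\delta$-neighbor and a point $x$ such that*

$$0<\|x-x^*\|\le\delta,\qquad D^*(x)\le\delta\|x-x^*\|,\qquad x+d(H,x)-x^*=t(x-x^*),\quad|t|>\rho'.$$

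*Moreover, $\rho(w,\beta)\ge\sqrt{\beta/2}$.*

**Proof** After division by $u^THu$, condition (17) reads $0<t^2-(1-w)t<\beta w/2$. The polynomial $t^2-(1-w)t-\beta w/2$ has two roots of opposite sign. Thus (17) holds when $t$ lies between them and is close to a root of modulus $\rho(w,\beta)$. Apply Lemma 3.3 with $s$ small.

For the last claim, let $y=\sqrt{\beta/2}<1$. Then $y^2-|1-w|y-\beta w/2=(1-w)y^2-|1-w|y\le0$, so $y\le\rho(w,\beta)$. □

Hence (20) fails for every $\rho'<\rho$. Since the two errors are parallel, no fixed matrix and no choice of norm gives a factor below $\sqrt{\beta/2}$ in an estimate of that form. The choice $H=W$ on $T$ gives every factor above it.

The following examples show that the loss can accumulate over many steps.

**Theorem 3.8** *Let $w>0$, $0<\beta<2$, and $H^k=I$. In each case below there is a reference problem with quadratic data, with $W=wI$ on $T$, and with the given value of $\beta$. It is convex if $\beta\le1$. The neighbors in question have a single active constraint at $x^*$, with a positive multiplier.*

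**a)** *Let $0<\rho'<\rho(w,\beta)<1$ and $N\ge2$. The reference problem has $N+1$ constraints. For every $\delta>0$, some $\delta$-neighbor has a starting point with $0<\|x^0-x^*\|\le\delta$ and $D^*(x^0)\le\delta\|x^0-x^*\|$, from which the Armijo rule takes $N$ unit steps and*

$$\|x^k-x^*\|\ge(\rho')^k\|x^0-x^*\|,\qquad0\le k\le N.$$

**b)** *Let $4/(2+\beta)<w<2$. The reference problem has four variables and three constraints. For every $\delta>0$, the unit step iteration has a cycle of period two within distance $\delta$ of $x^*$ on some $\delta$-neighbor. The same iteration is locally convergent on that neighbor and on the reference problem.*

**Proof** We use one construction for both parts.

- In case a, let $v_*,v_0,\dots,v_N$ be an orthonormal basis of $R^{N+2}$. Let $t=\pm\rho'$ lie strictly between the roots of $t^2-(1-w)t-\beta w/2$.
- In case b, let $N=2$, let $v_*,v_0,v_1$ be an orthonormal basis of $R^3$, and put $v_2=v_0$. Let $t=-1$, which lies strictly between the roots because $w>4/(2+\beta)$.

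For $0\le j<N$, let $\Pi_j$ be the orthogonal projection onto the complement of $v_*$ and $v_j$. Put

$$Q_*=wI,\qquad Q_j=(1-\beta)wI+\Lambda\Pi_j,$$

where $\Lambda>0$ is chosen below. The reference problem, in the variables $x=(y,z)$, is

$$\text{minimize }z\quad\text{subject to}\quad\tfrac12y^TQ_jy-z\le0,\quad j=*,0,\dots,N-1. \tag{22}$$

MFCQ holds at $\bar x=0$, the set $\mathcal M$ is the unit simplex, and $T(\xi)=\{z=0\}$ for all $\xi\in\mathcal M$. Let $\bar\xi$ be the vertex belonging to $*$. Then $W=wI$ on $T$, and the maximum in (4) equals $\beta$.

Set $u_k=t^k(v_*+\epsilon v_k)$, so that $Q_ku_k=(1-\beta)wu_k$. For $0\le k<N$, define

$$\omega_k=w\,u_k^T(u_{k+1}-\tfrac12u_k),\qquad\chi_k=(1-w)u_k^Tu_{k+1}-\|u_{k+1}\|^2+\tfrac{\beta w}2\|u_k\|^2.$$

We have $\chi_k=t^{2k}\big[(1-w)t-(1+\epsilon^2)(t^2-\beta w/2)\big]$, and we fix $\epsilon>0$ so small that $\chi_k>0$. Let $\zeta_{k+1}=\omega_k+\chi_k/2$. Take $\zeta_0=0$ in case a and $\zeta_0=\zeta_2$ in case b.

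For small $s>0$, our iterates will be $x^k=(su_k,s^2\zeta_k)$. Put $\pi_k=1+s^2(\zeta_{k+1}-\zeta_k)$, and add $b_k+a_k^Ty$ to constraint $k$, where

$$a_k=\frac s{\pi_k}(u_k-u_{k+1})-s(1-\beta)wu_k.$$

The linearization of this constraint at $x^k$, evaluated at $x^{k+1}$, equals

$$b_k+s^2(\omega_k+\chi_k-\zeta_{k+1})+O(s^4).$$

Choose $b_k$ to make it zero. Then $b_k=-s^2\chi_k/2+O(s^4)<0$, and neither $a_k$ nor $b_k$ depends on $\Lambda$. The perturbed problem has the KKT pair $(0,\bar\xi)$, with only the constraint $*$ active.

We verify that $x^{k+1}-x^k$ solves (5) at $x^k$. By the choice of $a_k$ and $\pi_k$, stationarity holds with the multiplier $\pi_k>0$ on constraint $k$ and zero on the others. The linearization of constraint $*$ takes the value $-s^2\chi_k/2<0$. For the remaining constraints $j\ne k$, it takes the value

$$s^2\big(O(1)+\Lambda u_k^T\Pi_j(u_{k+1}-\tfrac12u_k)\big)=s^2\big(O(1)-\tfrac12\Lambda\epsilon^2t^{2k}\big).$$

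Here and below, $O(1)$ is independent of $s$ and $\Lambda$. These values are negative for large $\Lambda$, which proves the claim.

In case a, we have $\phi(x^k)=s^2\big(\frac12c\Lambda\epsilon^2t^{2k}+O(1)\big)$ for $0\le k\le N$, while $\|d^k\|^2=s^2O(1)$. Since $|t|<1$, the Armijo rule accepts every unit step if $\Lambda$ is large. Fix such a $\Lambda$. Then $\|x^k\|\ge|t|^k\|x^0\|$ and $D^*(x^0)=O(s^2)$, so part a follows as $s\to0$.

In case b, $x^2=x^0\ne x^1$, which is the cycle. The perturbed problem has a unique multiplier. Theorem 3.5, applied with that problem as the reference, gives local convergence with any factor above $|1-w|<1$.

It remains to treat (22) itself. At a point $(y,z)$ near zero, the multipliers of (5) have the sum $\pi=1+d_z$, which is close to one by Lemma 2.2. Also $d_y=-\sum_j\mu_jQ_jy$. Complementarity and the constraint $*$ give

$$-d_y^T(\tfrac12y+d_y)=\pi(z+d_z)\ge\pi w\,y^T(\tfrac12y+d_y).$$

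Thus $y+d_y$ lies in the ball whose diameter joins $y/2$ to $(1-\pi w)y$, and

$$\|y+d_y\|\le\max\{\tfrac12,|1-\pi w|\}\,\|y\|.$$

Some linearized constraint is active, so $z+d_z=O(\|y\|^2)$. Since $w<2$, local convergence follows. □

By part a, the number $\rho$ in (19) cannot be replaced by a smaller function of $w$ and $\beta$. The size of the example grows with $N$, however. We therefore do not exclude a smaller rate in an estimate whose leading constant depends on the reference problem. The cycles of part b have no such limitation.

## 4 Conclusions

We have determined when the linear convergence of SQP with a nondifferentiable exact penalty function extends uniformly from a degenerate problem to the problems around it. Under MFCQ and the strong second-order condition at $\bar\xi$, it extends to the problems with a multiplier near $\bar\xi$ exactly when the same condition holds halfway from $\bar\xi$ to every other multiplier.

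The conditioning of the constraints does not enter the explicit rate, and the multiplier set enters it only through $\beta$. For convex programs satisfying our assumptions, the correct reduced Hessian gives every uniform factor above $1/\sqrt2$, and unit steps tolerate an underestimate of the reduced Hessian by any ratio below $4/3$. Beyond that ratio, an almost degenerate problem can be harder than its degenerate limit.

## References

[1] M. Anitescu, "On the Rate of Convergence of Sequential Quadratic Programming with Nondifferentiable Exact Penalty Function in the Presence of Constraint Degeneracy", Preprint ANL/MCS-P760-0699, Argonne National Laboratory, 1999.

[2] M. Anitescu, "Degenerate Nonlinear Programming with a Quadratic Growth Condition", *SIAM Journal on Optimization* 10 (2000), 1116–1135.

[3] Y. Bai and S. Mei, "Analysis of Sequential Quadratic Programming through the Lens of Riemannian Optimization", arXiv:1805.08756, 2018.

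[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[5] D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, Belmont, Massachusetts, 1995.

[6] D. Drusvyatskiy and A. S. Lewis, "Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods", *Mathematics of Operations Research* 43 (2018), 919–948.

[7] D. Drusvyatskiy, B. S. Mordukhovich, and T. T. A. Nghia, "Second-Order Growth, Tilt Stability, and Metric Regularity of the Subdifferential", *Journal of Convex Analysis* 21 (2014), 1165–1192.

[8] A. Fischer, "Modified Wilson's Method for Nonlinear Programs with Nonunique Multipliers", *Mathematics of Operations Research* 24 (1999), 699–727.

[9] J. Gauvin, "A Necessary and Sufficient Regularity Condition to Have Bounded Multipliers in Nonconvex Programming", *Mathematical Programming* 12 (1977), 136–138.

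[10] W. W. Hager, "Stabilized Sequential Quadratic Programming", *Computational Optimization and Applications* 12 (1999), 253–273.

[11] M. Kojima, "Strongly Stable Stationary Solutions in Nonlinear Programs", in *Analysis and Computation of Fixed Points*, S. M. Robinson, ed., Academic Press, New York, 1980, 93–138.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints", *SIAM Journal on Optimization* 26 (2016), 57–95.

[13] S. M. Robinson, "Generalized Equations and Their Solutions, Part II: Applications to Nonlinear Programming", *Mathematical Programming Study* 19 (1982), 200–221.

[14] S. J. Wright, "Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution", *Computational Optimization and Applications* 11 (1998), 253–275.

[15] Z. Zhang and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost as Easy as Unconstrained Optimization", arXiv:2210.05807, 2022.
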